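\documentclass{article}
\usepackage{amsmath, amssymb, bm, amsthm, hyperref, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bD}{\bm{\Delta}}

\begin{document}

\title{A Short Proof of Sparse Consistency for Weighted Density Ratio Estimation under Heavy Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagumo and Fujisawa showed that $\ell_1$-regularized Weighted DRE recovers the support of a sparse, possibly unbounded density ratio from two heavily contaminated datasets.
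We give a short, self-contained proof of their theorem.
It rests on one estimate: on a ball in the active coordinates, the contaminated gradient is uniformly close to a deterministic affine map.
The error bound, support recovery, and uniqueness all follow from this estimate, and no second or third derivative of the sample objective appears.
The only concentration inequality used is McDiarmid's.
For $k$ active parameters among $d$, the proof also lowers the required number of inliers from order $k^3\log d$ to order $k^2\log d$, and it weakens the condition on the outliers.
\end{abstract}

\section{Introduction}

Density ratio estimation (DRE) compares a reference density $p$ with a target density $q$ by fitting a model to $p/q$ itself \cite{sugiyama2012}.
With a sparse log-linear model, it identifies the interactions in which two Markov networks differ \cite{liu2017}.
Since the fitted ratio is exponential in the features, a few outliers can dominate the fit.

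Weighted DRE \cite{nagumo2024} damps such observations with a weight function and keeps the objective convex.
Nagumo and Fujisawa \cite[Theorem 3.11]{nagumo2025} established its finite-sample guarantee: with high probability, the $\ell_1$-regularized estimator is unique, has the correct support, and satisfies an explicit error bound.
The density ratio may be unbounded.
The contamination ratio $\varepsilon$ may be large, provided that the weighted values of the outliers, measured by a quantity $\nu$, are small.

Their proof, the only one we know, uses the primal-dual witness method \cite{wainwright2009} as developed in \cite{ravikumar2010,liu2017}.
It passes through more than twenty auxiliary statements, and two difficulties account for most of them.
First, the gradient is expanded with the sample Hessian, while the assumptions concern the population Hessian.
The eigenvalue and incoherence conditions must therefore be transferred to the clean sample and then to the contaminated sample.
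Transferring incoherence involves perturbing a matrix inverse, and this step requires $k^3\log d$ inliers and a small value of $k^{3/2}\varepsilon\nu$.
Second, the remainder of the expansion contains third derivatives of the sample objective at data-dependent points, and these need the same two transfers.
The general support recovery theorems of \cite{lee2015,li2015} leave both difficulties in place, because their hypotheses also concern the sample objective.

This paper avoids both difficulties by changing the order of the steps.
We first replace the sample gradient by the population gradient, uniformly on a ball, and only then apply Taylor's theorem.
The only Hessian that appears is the one in the assumptions, so nothing has to be transferred.
Uniformity is inexpensive: the exponential series writes each weighted moment as a linear functional of one bounded Hilbert-space-valued mean.
The resulting proof consists of two lemmas and a convexity argument.
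It needs only order $k^2\log d$ inliers and a small value of $k\varepsilon\nu$.

The ingredients have precedents.
Solving a restricted problem and checking dual feasibility is the method of \cite{wainwright2009}, and our deterministic argument is closest to \cite{lee2015,li2015}.
Uniform convergence of gradients is studied in \cite{mei2018,foster2018}.
Uniform linearization with the population Hessian is familiar from Bahadur representations and oracle properties in quantile regression \cite{he2023,tan2022}.
Writing a power series as an inner product of tensors is a standard kernel construction, used for instance in \cite{shalev2010}, and our treatment of the Hilbert-space mean follows \cite[Chapter 4]{shawe2004}.
Our contribution is to combine these ideas so that a single gradient estimate gives the whole theorem, including uniqueness.

Section \ref{sec:dre} recalls the estimator.
Section \ref{sec:analysis} gives the assumptions and the main theorem, and deduces the statement of \cite{nagumo2025}.
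Section \ref{sec:proof} proves the main theorem from the two lemmas, whose proofs are in Appendix \ref{app:lemmas}.

\section{Density Ratio Estimation}
\label{sec:dre}

Let $h=(h_1,\dots,h_d)^T:\R^m\to\R^d$ be a feature map and $w:\R^m\to(0,\infty)$ a weight function, both measurable.
The density ratio is modeled as $C\exp(\bt^Th(\bx))$.
Write $\hat\E_{p^\dagger}$ and $\hat\E_{q^\dagger}$ for the averages over the observed reference and target datasets.
Eliminating $C$ from the weighted unnormalized Kullback-Leibler divergence gives the convex objective \cite{nagumo2024}
\begin{align*}
\mathcal{L}^\dagger(\bt)=-\hat\E_{p^\dagger}\big[w\,\bt^Th\big]+\hat\E_{p^\dagger}[w]\,\log\hat\E_{q^\dagger}\big[w\,e^{\bt^Th}\big].
\end{align*}
For a regularization parameter $\lambda>0$, the estimator of Weighted DRE is
\begin{align}
\label{eq:estimator}
\hat\bt=\underset{\bt}{\operatorname{argmin}}\ \mathcal{L}^\dagger(\bt)+\lambda\|\bt\|_1.
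\end{align}

\section{Non-asymptotic Analysis of Weighted DRE}
\label{sec:analysis}

We work in the setting of \cite{nagumo2025}.
Each assumption below is implied by the assumptions of that paper, and we indicate the correspondence as we go.

\subsection{Problem Setting}

Let $\varepsilon_p,\varepsilon_q\in[0,1)$.
Among the $n_p$ reference points, $n_p^*=(1-\varepsilon_p)n_p$ are i.i.d.\ inliers from $p^*$, and the rest are outliers.
Among the $n_q$ target points, $n_q^*=(1-\varepsilon_q)n_q$ are i.i.d.\ inliers from $q^*$, and the rest are outliers.
Put $n_{p,q}^*=\min\{n_p^*,n_q^*\}$ and $\varepsilon=\max\{\varepsilon_p,\varepsilon_q\}$.

The model is correctly specified: $p^*=C^*e^{\bt^{*T}h}q^*$, where $C^*>0$ and $\bt^*$ is an interior point of a compact convex set $\Theta\subset\R^d$.
Let $S$ be the support of $\bt^*$, let $k=|S|\ge1$, and define
\begin{align*}
B(\tau)=\{\bt\in\R^d:\ \bt_{S^c}=\bm0,\ \|\bt-\bt^*\|_2\le\tau\}.
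\end{align*}
Since $\bt^*$ is interior, we can fix $\rho>0$ with $B(2\rho)\subset\Theta$.
By convexity, $B(\rho)$ then lies in the interior of $\Theta$.

\vspace{\baselineskip}
\textit{Notation.}
For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ the largest absolute row sum, and $\Lambda_{\min}$ the smallest eigenvalue.
We write $\nabla_t=\partial/\partial\theta_t$.
We set $h_0\equiv1$ and define the weighted moments, for $0\le t\le d$, by
\begin{align*}
P_t&=\E_{p^*}[wh_t], & Q_t(\bt)&=\E_{q^*}\big[wh_te^{\bt^Th}\big],\\
\hat P_t&=\frac{\hat\E_{p^\dagger}[wh_t]}{1-\varepsilon_p}, & \hat Q_t(\bt)&=\frac{\hat\E_{q^\dagger}\big[wh_te^{\bt^Th}\big]}{1-\varepsilon_q}.
\end{align*}

\subsection{Assumptions for Boundedness and Robustness}

\begin{assumption}[Boundedness]
\label{as:bounded}
There are positive constants $K$ and $E_{\min}$ such that, for all $\bx\in\R^m$, $\bt\in\Theta$, and $0\le t\le d$,
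\begin{align*}
w(\bx)|h_t(\bx)|\le K,\qquad w(\bx)|h_t(\bx)|e^{\bt^Th(\bx)}\le K,\qquad Q_0(\bt)\ge E_{\min}.
\end{align*}
\end{assumption}

Assumptions 3.1--3.3 of \cite{nagumo2025} give this with $K=\max\{W_{\max},E_{\max},D_{\max}\}$ in their notation.
We do not need their bounds on products of two or three features.

\begin{assumption}[Robustness]
\label{as:robust}
There is $\nu\ge0$ such that, for all $\bt\in\Theta$ and $0\le t\le d$, we have $w|h_t|\le\nu$ at every reference outlier and $w|h_t|e^{\bt^Th}\le\nu$ at every target outlier.
\end{assumption}

The number $\nu$ in \cite[Assumption 3.4]{nagumo2025} is the maximum of these quantities and of some higher-order ones, so it is an admissible choice.

\subsection{Assumptions for Sparse Estimation}

The function $Q_0$ is a Laplace transform that is finite on $\Theta$.
In the interior of $\Theta$ it is therefore smooth and can be differentiated under the expectation; in particular, $\nabla_tQ_0=Q_t$.
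The weighted Fisher information matrix of \cite{nagumo2025} is
\begin{align*}
\I^*(\bt)=P_0\,\nabla^2\log Q_0(\bt),
\end{align*}
and we abbreviate $\I^*=\I^*(\bt^*)$.

\begin{assumption}[Dependency]
\label{as:eigen}
$\Lambda_{\min}[\I^*_{SS}]\ge\lambda_{\min}>0$.
\end{assumption}

\begin{assumption}[Incoherence]
\label{as:incoherence}
$\|\I^*_{S^cS}(\I^*_{SS})^{-1}\|_\infty\le1-\alpha$ for some $\alpha\in(0,1]$.
\end{assumption}

\begin{assumption}[Smoothness]
\label{as:smooth}
There is a positive constant $\lambda_{3,\max}$ such that $\|\nabla_t\I^*_{SS}(\bt)\|_2\le\lambda_{3,\max}$ for all $\bt\in B(\rho)$ and $1\le t\le d$.
\end{assumption}

These are Assumptions 3.6, 3.8, and 3.10 of \cite{nagumo2025}.
There the last one is imposed on all of $\Theta$, and the spectral norm of a symmetric matrix is denoted by $\Lambda_{\max}$.

\subsection{Main Theorem}

For $\delta\in(0,1)$ and $\lambda>0$, define
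\begin{align*}
\kappa=\frac{64K^2}{\alpha E_{\min}^2},\qquad
\xi=3K\sqrt{\frac{\log(6d/\delta)}{n_{p,q}^*}}+\frac{\varepsilon\nu}{1-\varepsilon},\qquad
\mu=\frac{\lambda}{1-\varepsilon_p},\qquad
R=\frac{2\sqrt k\,\mu}{\lambda_{\min}}.
\end{align*}
Here $\xi$ will bound the error in the weighted moments, and $R$ the error of the estimator.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:bounded}--\ref{as:smooth} hold, and let
\begin{align}
\label{eq:window}
\kappa\xi\le\mu\le\min\left\{E_{\min},\ \frac{\rho\lambda_{\min}}{2\sqrt k},\ \frac{\alpha\lambda_{\min}^2}{8k\lambda_{3,\max}}\right\}.
\end{align}
With probability at least $1-\delta$, problem \eqref{eq:estimator} has a unique solution $\hat\bt$ in $\R^d$, and
\begin{align*}
\hat\bt_{S^c}=\bm0,\qquad\|\hat\bt-\bt^*\|_2<R.
\end{align*}
If in addition $\min_{t\in S}|\theta_t^*|\ge R$, then on the same event $\hat\theta_t\ne0$ for every $t\in S$.
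\end{theorem}

Condition \eqref{eq:window} gives $R\le\rho$, so $\hat\bt\in\Theta$, and minimizing over $\Theta$ yields the same unique solution.
The event in the theorem depends only on the inliers.
Hence the outliers, $\nu$, and $\lambda$ may be random and may depend on the inliers.

We now deduce the theorem of Nagumo and Fujisawa in its original form.
As usual, $d\ge2$, and $\gtrsim$ means ``at least a sufficiently large constant times.''

\begin{corollary}[{\cite[Theorem 3.11]{nagumo2025}}]
\label{cor:original}
Let Assumptions \ref{as:bounded}--\ref{as:smooth} hold.
Fix $\delta\in(0,1)$ and constants $L\ge3K\kappa$, $M\ge0$, and $N\ge\kappa(1-\varepsilon_p)/(1-\varepsilon)$.
Set
\begin{align*}
\lambda&=L(1-\varepsilon_p)\sqrt{\frac{\log(6d/\delta)}{n_{p,q}^*}}+M(1-\varepsilon_p)\sqrt{\frac{\log(2/\delta)}{n_p^*}}+N\varepsilon\nu,\\
\Gamma&=\frac{L}{\lambda_{\min}}\sqrt{\frac{k\log(6d/\delta)}{n_{p,q}^*}}+\frac{M}{\lambda_{\min}}\sqrt{\frac{k\log(2/\delta)}{n_p^*}}+\frac{N}{\lambda_{\min}}\frac{\varepsilon\nu\sqrt k}{1-\varepsilon_p}.
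\end{align*}
Assume that $n_{p,q}^*\gtrsim k^3\log d$, that $k^{3/2}\varepsilon\nu$ is sufficiently small, and that $\min_{t\in S}|\theta_t^*|\ge80\Gamma$.
With probability at least $1-8\delta$, the solution of \eqref{eq:estimator} is unique, its support is exactly $S$, and $\|\hat\bt-\bt^*\|_2\le40\Gamma$.
\end{corollary}

\begin{proof}
The lower bounds on $L$ and $N$ give $\mu\ge\kappa\xi$.
The upper bound in \eqref{eq:window} holds once $k\mu$ is at most the constant $\min\{E_{\min},\rho\lambda_{\min}/2,\alpha\lambda_{\min}^2/(8\lambda_{3,\max})\}$.
Since
\begin{align*}
k\mu\le(L+M)\sqrt{\frac{k^2\log(6d/\delta)}{n_{p,q}^*}}+\frac{N\,k\varepsilon\nu}{1-\varepsilon_p},
\end{align*}
this is already the case when $n_{p,q}^*\gtrsim k^2\log d$ and $k\varepsilon\nu$ is sufficiently small.
Now apply Theorem \ref{thm:main}, noting that $R=2\Gamma$.
\end{proof}

The proof shows that $k^3$ and $k^{3/2}$ can be replaced by $k^2$ and $k$, the factors $80$ and $40$ by $2$, and $8\delta$ by $\delta$.

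The implicit constants in Corollary \ref{cor:original} depend only on $K$, $E_{\min}$, $\lambda_{\min}$, $\alpha$, $\lambda_{3,\max}$, on the chosen $\delta,L,M,N$, and on $1/(1-\varepsilon)$ and $\rho$.
The last two dependencies are also present in \cite{nagumo2025}.
The term $O(\varepsilon\nu)$ in their Lemma F.1 absorbs powers of $1/(1-\varepsilon_q)$, and the proof of their Lemma 4.3 needs the ball $B(40\Gamma)$ to lie in $\Theta$.

\section{Proof of Main Theorem}
\label{sec:proof}

After dividing by $1-\varepsilon_p$ and dropping an additive constant, the objective in \eqref{eq:estimator} becomes
\begin{align*}
F(\bt)=f(\bt)+\mu\|\bt\|_1,\qquad f(\bt)=\hat P_0\log\hat Q_0(\bt)-\sum_{t=1}^d\theta_t\hat P_t.
\end{align*}
The function $f$ is smooth and convex on $\R^d$, and its gradient $\bm g$ has coordinates
\begin{align}
\label{eq:gradient}
g_t(\bt)=\hat P_0\frac{\hat Q_t(\bt)}{\hat Q_0(\bt)}-\hat P_t.
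\end{align}
Section \ref{sub:linear} linearizes $\bm g$.
The remaining subsections are deterministic.

\subsection{Linearization of the Gradient}
\label{sub:linear}

The first lemma controls a weighted exponential moment on a whole ball, at a rate that does not involve the dimension.

\begin{lemma}
\label{lem:concentration}
Let $a:\R^m\to\R$ and $y:\R^m\to\R^k$ be measurable, with $|a(\bx)|e^{\bu^Ty(\bx)}\le K$ for all $\bx$ and all $\|\bu\|_2\le1$.
Let $\hat\E$ denote the average over $n$ i.i.d.\ points, and let $\ell\ge1$.
With probability at least $1-e^{-\ell}$,
\begin{align*}
\sup_{\|\bu\|_2\le1/2}\left|(\hat\E-\E)\big[a\,e^{\bu^Ty}\big]\right|\le3K\sqrt{\ell/n}.
\end{align*}
\end{lemma}

Applying it to the moments in \eqref{eq:gradient} leads to the estimate on which the rest of the proof is based.

\begin{lemma}
\label{lem:linear}
Under Assumptions \ref{as:bounded}--\ref{as:smooth} and \eqref{eq:window}, with probability at least $1-\delta$,
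\begin{align}
\label{eq:linear}
\big\|\bm g(\bt)-\I^*(\bt-\bt^*)\big\|_\infty\le\frac{\alpha\mu}{2}\qquad\text{for all }\bt\in B(R),
\end{align}
where $\I^*(\bt-\bt^*)$ is the product of the matrix $\I^*$ and the vector $\bt-\bt^*$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.
From now on, assume that \eqref{eq:linear} holds.

\subsection{Estimation Error}

Let $\bD$ be supported on $S$ with $\|\bD\|_2=R$.
Then $\lambda_{\min}R^2=2\mu\sqrt kR\ge2\mu\|\bD\|_1$, so \eqref{eq:linear} and Assumption \ref{as:eigen} give
\begin{align}
\label{eq:boundary}
\bD^T\bm g(\bt^*+\bD)\ge\lambda_{\min}R^2-\frac\mu2\|\bD\|_1>\mu\|\bD\|_1.
\end{align}
At $\bt=\bt^*+\bD$, a small step toward $\bt^*$ therefore decreases $F$:
\begin{align*}
F(\bt-s\bD)-F(\bt)\le-s\big(\bD^T\bm g(\bt)-\mu\|\bD\|_1\big)+o(s)<0\qquad\text{for small }s>0.
\end{align*}
Let $\hat\bt$ be a minimizer of $F$ over the compact set $B(R)$.
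The last display shows that
\begin{align}
\label{eq:error}
\|\hat\bt-\bt^*\|_2<R.
\end{align}

\subsection{Zero Pattern Recovery and Uniqueness}

We have $\hat\bt_{S^c}=\bm0$ by construction, so it suffices to show that $\hat\bt$ is the unique minimizer of $F$ on $\R^d$.
Put $\bz=-\bm g(\hat\bt)/\mu$.
By \eqref{eq:error}, the radius constraint is inactive, and optimality in the coordinates of $S$ gives
\begin{align*}
\|\bz_S\|_\infty\le1,\qquad\bz^T\hat\bt=\|\hat\bt\|_1.
\end{align*}
Write $\hat\bD=\hat\bt-\bt^*$.
By \eqref{eq:linear}, $\bz=-\I^*\hat\bD/\mu+\bm\eta$ with $\|\bm\eta\|_\infty\le\alpha/2$.
Since $\hat\bD_{S^c}=\bm0$, eliminating $\hat\bD_S$ and using Assumption \ref{as:incoherence} yields
\begin{align}
\label{eq:dual}
\|\bz_{S^c}\|_\infty=\left\|\I^*_{S^cS}(\I^*_{SS})^{-1}(\bz_S-\bm\eta_S)+\bm\eta_{S^c}\right\|_\infty
\le(1-\alpha)\left(1+\frac\alpha2\right)+\frac\alpha2=1-\frac{\alpha^2}{2}<1.
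\end{align}

Let $\pi$ be the probability distribution on the target dataset with masses proportional to $we^{\hat\bt^Th}>0$.
For every $\bt=\hat\bt+\bv\in\R^d$, formula \eqref{eq:gradient} and the identity $\bz^T\hat\bt=\|\hat\bt\|_1$ give
\begin{align*}
F(\bt)-F(\hat\bt)=\hat P_0\left\{\log\E_\pi\big[e^{\bv^Th}\big]-\E_\pi\big[\bv^Th\big]\right\}+\mu\left\{\|\bt\|_1-\bz^T\bt\right\}.
\end{align*}
Here $\hat P_0>0$.
The first term is nonnegative by Jensen's inequality, and the second because $\|\bz\|_\infty\le1$.
Thus $\hat\bt$ is a global minimizer.

If $\bt$ is also a minimizer, both terms vanish.
The second forces $\bv_{S^c}=\bm0$, by \eqref{eq:dual}.
The first forces $\bv^Th$ to be constant on the target dataset, by the equality case of Jensen's inequality.
The factor $e^{s\bv^Th}$ then cancels in \eqref{eq:gradient}, so $\bm g(\hat\bt+s\bv)=-\mu\bz$ for all $s\in\R$.
If $\bv\ne\bm0$, then by \eqref{eq:error} this line contains a point $\bt^*+\bD$ with $\bD_{S^c}=\bm0$ and $\|\bD\|_2=R$.
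At that point $\bD^T\bm g=-\mu\bD^T\bz\le\mu\|\bD\|_1$, contradicting \eqref{eq:boundary}.
Hence $\bv=\bm0$.

\subsection{Non-zero Pattern Recovery}

If $\min_{t\in S}|\theta_t^*|\ge R$, then \eqref{eq:error} gives $|\hat\theta_t-\theta_t^*|<|\theta_t^*|$ for every $t\in S$.
So $\hat\theta_t$ is non-zero and has the sign of $\theta_t^*$.
This completes the proof of Theorem \ref{thm:main}.\qed

\section{Conclusion}

Sparse consistency of Weighted DRE under heavy contamination follows from the single estimate \eqref{eq:linear}.
Sampling error and contamination enter only once, as the two terms of the moment error $\xi$, and the dependency, incoherence, and smoothness assumptions are used at the population level where they are stated.
In particular, stating them at that level does not cost the extra factor of $k$ in the sample size that appears in \cite{nagumo2025}.

\appendix

\section{Proofs of Lemmas in Section \ref{sub:linear}}
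\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:concentration}}

We use McDiarmid's inequality \cite{mcdiarmid1989} in the following form.
If a measurable function $Z$ of $n$ independent variables changes by at most $c$ when any one of them is changed, then $Z\le\E Z+c\sqrt{n\ell/2}$ with probability at least $1-e^{-\ell}$.

For $\bu\in\R^k$, let $\bu^{\otimes j}\in\R^{k^j}$ be the vector of all products $u_{i_1}\cdots u_{i_j}$, with $\bu^{\otimes0}=1$.
Then $\langle\bu^{\otimes j},\bv^{\otimes j}\rangle=(\bu^T\bv)^j$.
In the Hilbert space $\bigoplus_{j\ge0}\R^{k^j}$ of square-summable sequences, define
\begin{align*}
\Psi(\bu)=\big(\bu^{\otimes j}\big)_{j\ge0},\qquad\Phi(\bx)=a(\bx)\big(y(\bx)^{\otimes j}/j!\big)_{j\ge0}.
\end{align*}
For $\|\bu\|_2\le1/2$, we have
\begin{align*}
\langle\Psi(\bu),\Phi\rangle=a\,e^{\bu^Ty},\qquad
\|\Psi(\bu)\|^2\le\sum_{j\ge0}4^{-j}=\frac43,\qquad
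\|\Phi\|\le|a|\sum_{j\ge0}\frac{\|y\|_2^j}{j!}=|a|e^{\|y\|_2}\le K.
\end{align*}
The last inequality is the hypothesis, applied to a unit vector in the direction of $y(\bx)$.
By the Cauchy--Schwarz inequality, the supremum in the lemma is at most $2Z/\sqrt3$, where $Z=\|\hat\E\Phi-\E\Phi\|$.

Independence gives $\E Z^2=\E\|\Phi-\E\Phi\|^2/n\le K^2/n$, and changing one point changes $Z$ by at most $2K/n$.
Hence, with probability at least $1-e^{-\ell}$,
\begin{align*}
Z\le\frac K{\sqrt n}+K\sqrt{\frac{2\ell}n}\le(1+\sqrt2)K\sqrt{\frac\ell n}.
\end{align*}
The lemma follows because $2(1+\sqrt2)/\sqrt3<3$.\qed

\subsection{Proof of Lemma \ref{lem:linear}}

\textit{Control of the moments.}
For each $0\le t\le d$, apply Lemma \ref{lem:concentration} with $\ell=\log(6d/\delta)$ twice: to the reference inliers with $a=wh_t$ and $y=\bm0$, and to the target inliers with $a=wh_te^{\bt^{*T}h}$ and $y=2\rho h_S$.
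Its hypothesis holds by Assumption \ref{as:bounded}, because $B(2\rho)\subset\Theta$.
The total failure probability is at most $2(d+1)\delta/(6d)\le\delta$.

Each of $\hat P_t$ and $\hat Q_t(\bt)$ equals the corresponding inlier average plus a sum over the outliers divided by the number of inliers.
By Assumption \ref{as:robust}, this second part is at most $\varepsilon\nu/(1-\varepsilon)$ in absolute value.
So, with probability at least $1-\delta$,
\begin{align}
\label{eq:moments}
|\hat P_t-P_t|\le\xi,\qquad|\hat Q_t(\bt)-Q_t(\bt)|\le\xi\qquad\text{for all }0\le t\le d\text{ and }\bt\in B(\rho).
\end{align}
Assume \eqref{eq:moments}, and fix $1\le t\le d$ and $\bt\in B(R)\subset B(\rho)$.

\textit{Control of the gradient.}
Let $\phi(s_1,s_2,s_3,s_4)=s_1s_2/s_3-s_4$.
The sample gradient and its population version are
\begin{align*}
g_t=\phi(\hat P_0,\hat Q_t,\hat Q_0,\hat P_t),\qquad G_t=\phi(P_0,Q_t,Q_0,P_t).
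\end{align*}
Put $b=K/E_{\min}\ge1$.
By \eqref{eq:window}, $\xi\le E_{\min}/2\le K/2$.
On the segment between the two arguments of $\phi$, we thus have $|s_1|,|s_2|\le3K/2$ and $s_3\ge E_{\min}/2$.
The four partial derivatives of $\phi$ are bounded there by $3b$, $3b$, $9b^2$, and $1$ in absolute value.
Therefore
\begin{align}
\label{eq:sample}
|g_t(\bt)-G_t(\bt)|\le16b^2\xi=\frac{\alpha\kappa\xi}4\le\frac{\alpha\mu}4.
\end{align}

\textit{Control of the remainder.}
Correct specification gives $P_j=C^*Q_j(\bt^*)$ for $0\le j\le d$, so $G_t(\bt^*)=0$.
Since $G_t=P_0\nabla_t\log Q_0-P_t$, the gradient of $G_t$ at $\bt^*$ is the $t$-th row of $\I^*$, and the $SS$ block of its Hessian is $\nabla_t\I^*_{SS}(\cdot)$.
The vector $\bD=\bt-\bt^*$ is supported on $S$, so Taylor's theorem, Assumption \ref{as:smooth}, and \eqref{eq:window} give
\begin{align}
\label{eq:taylor}
\big|G_t(\bt)-(\I^*\bD)_t\big|\le\frac{\lambda_{3,\max}R^2}2=\frac{2k\lambda_{3,\max}\,\mu^2}{\lambda_{\min}^2}\le\frac{\alpha\mu}4.
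\end{align}
Adding \eqref{eq:sample} and \eqref{eq:taylor} proves \eqref{eq:linear}.\qed

\end{document}
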